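# Twice the Dimension: the Price of Dynamics in Continuous MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Is Reinforcement Learning (RL) in continuous spaces statistically harder than the corresponding bandit problem? For Mildly Smooth MDPs, whose Bellman operator maps bounded functions into a Hölder space, Maran et al. (2024a) obtained the regret of a bandit of *twice* the dimension, and asked whether this doubling is real. We study the question when the Hölder space is replaced by an arbitrary Banach space $X$ of Hölder-continuous functions. Say that a problem has *effective dimension* $p$ if its minimax regret over $K$ episodes grows like $K^{(1+p)/(2+p)}$.

We prove two nearly matching results. i) For every $X$, if contextual bandits have effective dimension $p$, then MDPs have effective dimension at most $2p+4$, with regret quadratic in the horizon. The reduction uses the bandit algorithm as a black box and needs no local linearity, eluder dimension or coverage assumption. ii) For every $p\ge45$ there is a space $X$ in which contextual bandits have effective dimension at most $p$, while two-step MDPs have a strictly larger one, at least $2p-O(\log p)$, even with known transitions. Thus continuous MDPs can be harder than contextual bandits by a power of $K$, and the worst-case ratio of the dimensions tends to exactly two.

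## 1 Introduction

In *reinforcement learning* (RL), an action produces a reward and also influences the next state of a Markov Decision Process (MDP). Removing the second effect leaves a *contextual bandit*. A basic task of RL theory is to measure the cost of this second effect on the *regret*, the reward lost over $K$ episodes relative to an optimal policy.

In the classical models, the two problems have the same exponent of $K$. This holds for tabular MDPs (Azar et al., 2017), for linear representations with zero inherent Bellman error (Zanette et al., 2020), and for Lipschitz models (Song and Sun, 2019). Vakili (2024) asked for the optimal rate in kernel models, and Hu and Simchi-Levi (2026) recently found it for Sobolev kernels.

Maran et al. (2024a) introduced the broad family of *Mildly Smooth MDPs*, in which the Bellman operator maps every bounded function to a $\nu$-smooth function of $d$ variables. Their algorithm, CINDERELLA, has regret $K^{(\nu+2d)/(2\nu+2d)}$, whereas smooth bandits have regret $K^{(\nu+d)/(2\nu+d)}$ (Liu et al., 2021). The first rate is the second with $2d$ in place of $d$. They left two possibilities open: either the doubling can be removed, or continuous MDPs are harder than bandits.

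Their definition makes sense with any function space $X$ in place of $\mathcal C^\nu$. It is a natural setting for the comparison, because every one-step problem that the agent can form, whatever continuation value it uses, is a contextual bandit over $X$. We ask what the bandit rate of $X$ says about its RL rate.

**Our contributions.** We show that doubling is the general law.

- (i) We give a reduction, GRETEL, from RL to contextual bandits over any $X$. It turns dimension $p$ into $2p+4$ and depends polynomially on the horizon.
- (ii) Its main component evaluates exponentially many policies at once. It pays for the size of the action space once, where ordinary importance sampling pays at every step.
- (iii) We construct spaces in which dimension $p$ becomes at least $2p-O(\log p)$. Hence no general reduction preserves the rate, and the factor two cannot be improved.

## 2 Background and set-up

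**Markov decision processes.** Let $\mathcal S=[-1,1]^{d_S}$, $\mathcal A=[-1,1]^{d_A}$ and $\mathcal Z=\mathcal S\times\mathcal A$. Each episode starts from an independent draw of an unknown initial distribution and lasts $H$ steps. At step $h$, the pair $z=(s,a)$ yields a reward in $[0,1]$ with mean $r_h(z)$ and, if $h<H$, a next state with law $P_h(\cdot|z)$. We write $P_hv(z)=\int v\,dP_h(\cdot|z)$ and set $P_H=0$. All functions are Borel.

**Value functions and Bellman operators.** The functions $Q_h^\pi,V_h^\pi,Q_h^\star,V_h^\star$ have their usual meaning, so $Q_h^\star=r_h+P_hV_{h+1}^\star$. As in Maran et al. (2024a), we normalize so that $0\le Q_h^\pi\le1$ for every policy. We put $J(\pi)=\mathbb E V_1^\pi(s_1)$ and $J^\star=\mathbb EV_1^\star(s_1)$.

**Agent's regret.** The expected regret is $KJ^\star$ minus the expected total reward of the $K$ episodes. A randomized algorithm consists of a random seed and deterministic decision rules. The notation $\widetilde O$ hides powers of $\log K$.

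**Function spaces.** A Banach space $X$ of functions on $\mathcal Z$ is *admissible* if $\|1\|_X=1$ and, for some $L,\nu_0>0$,

$$\|g\|_\infty\le\|g\|_X,\qquad |g(z)-g(z')|\le L\|g\|_X\|z-z'\|_\infty^{\nu_0}\qquad(g\in X).$$

The exponent $\nu_0$ may be arbitrarily small and never enters our rates. After renorming, this covers the spaces $\mathcal C^\nu$, Matérn kernel spaces, and every other Banach space that contains the constants and embeds continuously in a Hölder space.

## 3 $X$-Mild MDPs

Fix a constant $C_{\mathcal T}\ge2$.

**Definition 1.** An MDP is *$X$-Mild* if $\|r_h\|_X\le C_{\mathcal T}$ and $\|P_hv\|_X\le C_{\mathcal T}\|v\|_\infty$ for every $h$ and every bounded $v$.

Equivalently, $\|r_h+P_hv\|_X\le C_{\mathcal T}(1+\|v\|_\infty)$. For $X=\mathcal C^\nu$ these are the Mildly Smooth MDPs. For $H=1$ they are the contextual bandits over $X$.

**Definition 2.** Let $R_K^\star(X,H)$ be the minimax expected regret over $X$-Mild MDPs of horizon $H$. Their *effective dimension* is

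$$p_H(X)=\inf\Big\{p\ge0:\ R^\star_K(X,H)=O\big(K^{\frac{1+p}{2+p}}\big)\Big\}.$$

On this scale, the smooth bandit rate is $p=d/\nu$ and the rate of CINDERELLA is $p=2d/\nu$. Our main result combines Theorems 4 and 5 below.

**Theorem 1.** *For every $H\ge2$ and $p\ge45$,*

$$2p-O(\log p)\ \le\ \sup\{p_H(X):\ X\text{ admissible},\ p_1(X)\le p\}\ \le\ 2p+4,$$

*with an absolute implied constant. The upper bound holds for every $p\ge0$.*

**Limitations of known approaches.** The size of a local polynomial representation is dictated by the Hölder exponent of $X$, which may say little about $p_1(X)$. One could instead train a bandit algorithm on a distribution that covers all policies. Its accuracy must then improve by the coverage ratio, which is itself a power of $1/\epsilon$, so the exponents multiply. Importance sampling along trajectories avoids this, but adds $p$ to the exponent at each of the $H$ steps.

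### 3.1 Algorithm

In this subsection and in Appendix A, we assume the following for some $p\ge0$ and $C_0\ge1$.

**(B)** For every $N$, some algorithm has expected regret at most $C_0N^{(1+p)/(2+p)}$ over $N$ rounds of every contextual bandit over $X$.

Constants may depend on $X,p,C_0,C_{\mathcal T}$, but not on $H$ or $K$. We extract two objects from (B) by simulation, before any interaction. The first is a way to imitate every action by reweighting one random action.

**Lemma 2.** *There is a constant $C_1\ge1$ with the following property. For every level $j\ge1$, there are finite partitions $\mathcal C_j$ of $\mathcal S$ and $\mathcal B_j$ of $\mathcal A$, distributions $\lambda_c$ on $\mathcal A$, and weights $w_{c,b}:\mathcal A\to\mathbb R$, indexed by $c\in\mathcal C_j$ and $b\in\mathcal B_j$, such that $\int w_{c,b}^2\,d\lambda_c\le C_12^{pj}$ and*

$$\Big|g(s,a)-\int w_{c,b}(a')\,g(s',a')\,\lambda_c(da')\Big|\le2^{-j}\|g\|_X\qquad(s,s'\in c,\ a\in b,\ g\in X).$$

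The second is a small policy class.

**Lemma 3.** *For $\epsilon\le1/2$ there is a set $\Pi$ of deterministic Markov policies with $\log|\Pi|=O(H\epsilon^{-p-2}\log(1/\epsilon))$ such that $\max_{\pi\in\Pi}J(\pi)\ge J^\star-14C_{\mathcal T}H\epsilon$ in every $X$-Mild MDP.*

Each lemma contributes one copy of $p$. The remaining task is to evaluate all of $\Pi$ while paying the variance in Lemma 2 only once.

**Restarts.** Fix a constant level $j_0$ and call its cells *coarse*. At each step $h$, the algorithm declares some coarse state cells *live* and stores a policy that reaches each of them. To *restart at $(h,c)$*, it abandons the current episode and runs the stored policy in new episodes until $s_h\in c$. Let $\mu_{h,c}$ be the law of the resulting state, and let $\chi_h$ be the indicator of the union of the live cells.

**Tasks.** A task consists of a final step $T$, a function $\phi$, and a switch $\iota\in\{0,1\}$. It asks for $\mathbb EV_1(s_1)$ for every $\pi\in\Pi$, where

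$$V_T=\phi,\qquad V_h(s)=\chi_h(s)\,(\iota r_h+P_hV_{h+1})(s,\pi_h(s)).\tag{1}$$

We use two kinds of task:

- The task $(T,\mathbf 1_c,0)$ gives the probability of reaching $c$ at step $T$ through live cells.
- The task $(H+1,0,1)$ gives the reward collected before leaving the live cells.

In both cases, $V_h$ and $\iota r_h+P_hV_{h+1}$ take values in $[0,1]$.

For each $\pi$, the algorithm builds tables $\widehat\theta_h(c,b)\in[-3,3]$ indexed by coarse cells, backward in $h$. Put $u_h(s)=\chi_h(s)\widehat\theta_h(c,b)$, where $s\in c$ and $\pi_h(s)\in b$.

**Probes.** Two mutually recursive experiments correct these coarse tables. Each has an integer budget $B\ge0$.

- $Z^B_{h,i}(c,b)$ is defined for cells of level $i\ge j_0$. If $i=j_0$, restart at $(h,c)$; otherwise keep the current state, which lies in $c$. Play $a\sim\lambda_c$ and observe the reward $R$ and the next state $s'$. Return $w_{c,b}(a)\big(\iota R+Y^B_{h+1}(s')\big)$.
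- $Y_h^B(s)$ returns $\phi(s)$ if $h=T$, and $0$ if $h<T$ and $\chi_h(s)=0$. Otherwise it selects at most one pair $(j,e)$ with $j_0<j\le B$ and $e\in\{0,1\}$, each pair having probability $1/(4j^2)$. If none is selected, it returns $u_h(s)$. If $(j,e)$ is selected, it returns
$$u_h(s)+(-1)^e\,4j^2\,Z^{B-j}_{h,j-e}(c,b),$$
where $c,b$ are the cells of level $j-e$ that contain $s,\pi_h(s)$.

The actions played by a probe depend on neither $\pi$ nor $b$, so one run gives an output for all of them. The difference between consecutive levels has operator norm $O(2^{-j})$, so it shrinks every error made later in the episode. This is why the continuation can use the smaller budget $B-j$.

> **Algorithm 1: GRETEL** (Guided REstarts with TElescoping Levels)
>
> **Input:** accuracy $\epsilon$, level $j_0$, budget $B_0$, batch size $n_0$, and the class $\Pi$ of Lemma 3.
>
> 1. For $T=1,\dots,H$ and each coarse state cell $c$, call Evaluate$(T,\mathbf 1_c,0)$. If the largest estimate is at least $3H\epsilon$, declare $c$ live at step $T$ and store a maximizing policy.
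> 2. Call Evaluate$(H+1,0,1)$. Play a maximizing policy in all remaining episodes.
>
> **Evaluate$(T,\phi,\iota)$:**
>
> 1. For $h=T-1,\dots,1$ and each live cell $c$, run $n_0$ independent probes $Z^{B_0}_{h,j_0}(c,\cdot)$. For each $\pi$ and $b$, let $\widehat\theta_h(c,b)$ be their median of means, clipped to $[-3,3]$.
> 2. Run $n_0$ probes $Y_1^{B_0}(s_1)$ from fresh episodes. Return their median of means for each $\pi$.

The algorithm stops when $K$ episodes have been played.

**GRETEL: Regret bound.**

**Theorem 4.** *Let $X$ be admissible and satisfy (B). For every $\bar p>2p+4$ there is a constant $C$, independent of $H$ and $K$, such that GRETEL, with the parameters of Appendix A.3, has expected regret at most*

$$CH^2K^{\frac{1+\bar p}{2+\bar p}}$$

*in every $X$-Mild MDP.*

The proof is in Appendix A. The guarantee is statistical: like CINDERELLA, the algorithm is not computationally efficient.

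## 4 From easy bandits to hard MDPs

We now show that both copies of $p$ are needed.

**Theorem 5.** *Let $p\ge45$, $m=\lfloor p\rfloor-2$ and $\delta=(16+4\log_2m)/m$. There is an admissible space $X$ on $[-1,1]^2$ with the following properties.*

1. *Contextual bandits over $X$ admit expected regret $\widetilde O(K^{(1+p)/(2+p)})$, even for an arbitrary fixed sequence of contexts.*
2. *For every $H\ge2$, $R_K^\star(X,H)=\Omega(K^{1-(1+\delta)/(2p)})$, even if the initial state is fixed and the transitions are known.*

*Consequently $p_1(X)\le p$, whereas*

$$p_H(X)\ge\frac{2p}{1+\delta}-2=2p-O(\log p).$$

*This lower bound exceeds $p$ for every $p\ge45$.*

The hard MDP has $A$ relevant actions at each of two steps. The first action $\ell$ leads, with a small probability, to a context drawn from a distribution $\rho_\ell$. This distribution has at least half its mass on a set $E_\ell$. At the second step, one unknown action $\ell^\star$ has a small effect on the reward. The effect is confined to $E_{\ell^\star}$, and its sign follows a pattern that looks random on any $A$ contexts. The sets and distributions come from the next lemma.

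**Lemma 6.** *Fix $m\ge8$. For all large $n$, with $A=2^{mn}$ and $M=A^5$, there are distributions $\rho_1,\dots,\rho_A$ on $[M]$ and sets $E_1,\dots,E_A\subseteq[M]$ such that:*

- *(a) the vectors $\rho_\ell$ span a space of dimension at most $D=(16m)^{4n}$;*
- *(b) $\rho_\ell(x)\le A^{-4}$ and $\rho_\ell(E_\ell)\ge1/2$ for all $\ell$ and $x$;*
- *(c) any $m$ distinct points lie together in fewer than $200m$ of the sets $E_\ell$.*

Each step is easy on its own. By (a), the first step is a linear bandit of small dimension, whatever the continuation value. At the second step, $\ell^\star$ matters only if many contexts fall in $E_{\ell^\star}$. By (c), either these contexts repeat, or they identify $\ell^\star$ up to a short list. The cost is then of order $A$: the learner searches the actions in the first case and learns the signs in the second.

In the MDP, the agent generates the contexts itself, so they reveal nothing about $\ell^\star$. It must examine $A$ actions on $A$ contexts each, at a cost of order $A^2$. Appendix B gives the proof.

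## 5 Comparison with related works

| Result | Model | Effective dimension of RL |
|---|---|---|
| Maran et al. (2024a) | $X=\mathcal C^\nu$ | at most $2d/\nu$ |
| Hu and Simchi-Levi (2026) | Sobolev kernel MDPs | exactly $\max\{d_A/\nu,\ d/(\nu+d_S/2)\}$ |
| **Theorem 4** | every $X$ with $p_1(X)\le p$ | at most $2p+4$ |
| **Theorem 5** | some $X$ with $p_1(X)\le p$ | at least $2p-O(\log p)$ |

*Table 1. Here $d=d_S+d_A$. The first two rows allow adversarial initial states.*

Wang et al. (2020) also assume that the backups of all bounded value functions lie in a known class. Their bounds depend on its eluder dimension and covering numbers. Xie et al. (2023) use a coverability coefficient of the MDP instead. These are sufficient conditions for learning, whereas (B) only asks that the case $H=1$ be solvable at the stated rate.

Separations between RL and bandits are known when the Bellman operator is less constrained, as under realizability alone (Weisz et al., 2021) or weak smoothness (Maran et al., 2024b). Those lower bounds grow exponentially with the horizon. To our knowledge, Theorem 5 is the first separation of regret exponents when all backups lie in a fixed Banach space.

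**Key point: choosing the contexts.** Maran et al. (2024a) traced their extra dimension to a covering of the continuation values, which is needed to estimate the transitions. Our lower bound has known transitions, so its cause is different. A bandit learner is given its context distribution and can infer from it which actions matter. An RL agent must search over context distributions too.

**Comparison with our work.** Inserting $p=d/\nu$ in Theorem 4 gives the dimension of CINDERELLA up to an additive four, without using Taylor polynomials. Theorem 5 shows that any better factor for a particular space must use more than its bandit rate.

Several of our tools have precedents.

- Lemma 2 obtains an exploration distribution by simulating a bandit algorithm, an idea also used by Hanneke and Wang (2025). It then applies the duality behind linear estimation over convex classes (Donoho, 1994).
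- Lemma 3 enumerates the outputs of a learner, as in Hopkins et al. (2022), and reduces the number of seeds as in Newman (1991).
- The probes build on multilevel Monte Carlo (Giles, 2008) and its randomized form (Rhee and Glynn, 2015). Reusing data across policies goes back to Kearns et al. (1999), and layerwise policy covers appear in Du et al. (2019).
- Lemma 6 is inspired by the use of squared inner products to separate rank from rectangle structure (de Wolf, 2003).

## 6 Conclusion

When the Bellman operator maps bounded functions into an admissible space, the bandit rate controls the RL rate with a polynomial dependence on the horizon. The effective dimension at most doubles, up to an additive constant, and it can nearly double in two steps.

The separating space is built for the purpose, and our results do not determine $p_H(\mathcal C^\nu)$ itself. We also leave open the smallest $p$ at which a separation occurs, the logarithmic gap in Theorem 1, and the extension of Theorem 4 to adversarial initial states.

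## Appendix A. Regret bound

Let $\mathcal G$ be the unit ball of $X$, and put $N_\gamma=\lceil(4C_0/\gamma)^{p+2}\rceil$. For $g\in\mathcal G$, Bernoulli rewards with mean $(1+g)/2$ form a contextual bandit over $X$. By (B), a fixed algorithm $\mathsf B_\gamma$ therefore satisfies

$$\frac1{N_\gamma}\sum_{t=1}^{N_\gamma}\mathbb E\big[\max_ag(s_t,a)-g(s_t,a_t)\big]\le\frac\gamma2\tag{2}$$

for every $g\in\mathcal G$ and every context distribution.

### A.1 Proof of Lemma 2

Put $\gamma=2^{-j-1}$ and $N=N_\gamma$, and fix a state $s_0$. Run $\mathsf B_\gamma$ with constant context $s_0$ and fair-coin rewards. Let $\lambda$ be the law of its action at a uniformly chosen round.

Suppose that $g\in\mathcal G$ has $\max_ag(s_0,a)=\max_a|g(s_0,a)|=\gamma$, and put $\sigma=\|g(s_0,\cdot)\|_{L^2(\lambda)}$. By the chain rule, the relative entropy of the fair-coin run with respect to the run with mean $(1+g)/2$ is

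$$-\frac N2\int\ln\big(1-g(s_0,a)^2\big)\,\lambda(da)\le N\sigma^2.$$

By Pinsker's inequality, their total variation distance is at most $\sigma\sqrt N$. The average of $g(s_0,a_t)$ over the rounds lies in $[-\gamma,\gamma]$. Its expectation is at most $\sigma$ in the first run and, by (2), at least $\gamma/2$ in the second. Hence $\gamma/2\le\sigma+2\gamma\sigma\sqrt N$. In other words,

$$\gamma\le W\sigma,\qquad\text{where } W=2+4\gamma\sqrt N\text{ satisfies }W^2\le C_12^{pj}$$

with $C_1$ independent of $j$.

Now take any $g\in X$ and let $t=\max_a|g(s_0,a)|$. If $t>\gamma\|g\|_X$, the preceding argument applies to one of $\pm\gamma g/t$. In every case,

$$\max_a|g(s_0,a)|\le\gamma\|g\|_X+W\|g(s_0,\cdot)\|_{L^2(\lambda)}.$$

Fix an action $a_0$. Equip $X\oplus L^2(\lambda)$ with the norm $\gamma\|\cdot\|_X+W\|\cdot\|_{L^2(\lambda)}$. The functional $(g,g(s_0,\cdot))\mapsto g(s_0,a_0)$ has norm at most one on the subspace of such pairs. By Hahn–Banach and Riesz representation, there is $w$ with $\|w\|_{L^2(\lambda)}\le W$ and

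$$\Big|g(s_0,a_0)-\int w(a)g(s_0,a)\,\lambda(da)\Big|\le\gamma\|g\|_X\qquad(g\in X).$$

Finally, partition $\mathcal S$ and $\mathcal A$ into cells of diameter at most $\Delta$, where $(1+W)L\Delta^{\nu_0}\le\gamma$. Apply the construction to one representative of each cell. Moving from the representatives to $s,s',a$ adds an error of at most $\gamma\|g\|_X$. ∎

### A.2 Proof of Lemma 3

For a state distribution $\mu$, a function $g\in\mathcal G$ and a rule $f:\mathcal S\to\mathcal A$, define

$$\operatorname{gap}(f;\mu,g)=\int\big[\max_ag(s,a)-g(s,f(s))\big]\,\mu(ds).$$

Partition $\mathcal S$ into $S=\operatorname{poly}(1/\epsilon)$ cells on which every $g(\cdot,a)$, $g\in\mathcal G$, varies by at most $\epsilon$. We use rules that are constant on cells. Moving $\mu$ onto cell representatives changes their gaps by at most $2\epsilon$.

By Hölder continuity, the resulting pairs $(\mu,g)$ contain a net of size $\exp(\operatorname{poly}(1/\epsilon))$, with accuracy $\epsilon$ in $\ell_1$ for $\mu$ and in the supremum norm for $g$. Passing to this net changes gaps by at most $4\epsilon$.

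Fix a seed $\omega$ of $\mathsf B_\epsilon$. Its rule at any round is determined by the earlier contexts and reward bits. It therefore belongs to a set $F(\omega)$ of at most $(2S)^{N_\epsilon}$ rules. For each pair in the net, (2) and Markov's inequality show that $F(\omega)$ contains a rule of gap at most $\epsilon$ with probability at least $1/2$. By a union bound, some $\operatorname{poly}(1/\epsilon)$ seeds serve the entire net.

Let $F$ be the union of their sets. Then $\log|F|=O(\epsilon^{-p-2}\log(1/\epsilon))$, and every pair $(\mu,g)$ has a rule in $F$ with gap at most $7\epsilon$.

Set $\Pi=F^H$. In an $X$-Mild MDP, $\|Q_h^\star\|_X\le2C_{\mathcal T}$. Choose $\pi_1,\dots,\pi_H$ in order, taking $g=Q_h^\star/(2C_{\mathcal T})$ and letting $\mu$ be the law of $s_h$ under the rules already chosen. Then

$$J^\star-J(\pi)=\sum_h\mathbb E_\pi\big[V_h^\star(s_h)-Q_h^\star(s_h,\pi_h(s_h))\big]\le14C_{\mathcal T}H\epsilon.\qquad∎$$

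### A.3 Algorithm analysis

Choose $\kappa\in(0,1)$ so that $p'=(p+\kappa)/(1-\kappa)$ satisfies $p+p'+4<\bar p$. Choose the constant $j_0\ge1$ so that

$$66(C_1+C_{\mathcal T})\sum_{j>j_0}j^22^{-\kappa j}\le1.\tag{3}$$

Set $\epsilon=K^{-1/(p+p'+6)}$. We may assume $H\epsilon\le1/2$, since otherwise the regret is at most $K\le2H\epsilon K$. Let $B_0$ be the least positive integer with

$$10C_{\mathcal T}\sqrt{C_12^{pj_0}}\;2^{-(1-\kappa)B_0}\le\epsilon/2.\tag{4}$$

Then $2^{(p+\kappa)B_0}=O(\epsilon^{-p'})$. Let $n_0$ be a sufficiently large constant multiple of $\epsilon^{-p'-2}\log(2HK|\Pi|)$.

Fix a task and a policy $\pi$, and condition on the tables already computed. We define operators from $X$ to bounded functions of the state. Let

$$U_hg(s)=\chi_h(s)\,g(s,\pi_h(s)).$$

For $j>j_0$, let

$$U_{h,j}g(s)=\chi_h(s)\int w_{c,b}(a)\,g(s,a)\,\lambda_c(da),$$

where $c,b$ are the cells of level $j$ that contain $s,\pi_h(s)$. For $j=j_0$, use the same formula with $g(s,a)$ replaced by $\int g(s',a)\,\mu_{h,c}(ds')$. Lemma 2 gives

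$$\|(U_h-U_{h,j})g\|_\infty\le2^{-j}\|g\|_X\qquad(j\ge j_0).\tag{5}$$

The probes approximate the following functions, which are used only in the analysis:

$$\widehat V_T=\phi,\qquad G_h=\iota r_h+P_h\widehat V_{h+1},\qquad\widehat V_h=u_h+(U_h-U_{h,j_0})G_h.$$

We have $|u_h|\le3$, and $5C_{\mathcal T}2^{-j_0}\le1$ by (3). Backward induction therefore gives $\|\widehat V_h\|_\infty\le4$ and $\|G_h\|_X\le5C_{\mathcal T}$.

**Lemma 7.** *Write $y_h^B(s)=\mathbb EY_h^B(s)$. For all $h\le T$, $B\ge0$ and $s$,*

$$\|y_h^B-\widehat V_h\|_\infty\le10C_{\mathcal T}2^{-(1-\kappa)B},\qquad\mathbb E\,Y_h^B(s)^2\le36\cdot2^{(p+\kappa)B}.$$

*Proof.* We use backward induction on $h$. The case $h=T$ is immediate. By construction,

$$y_h^B=u_h+\sum_{j_0<j\le B}(U_{h,j}-U_{h,j-1})\big(\iota r_h+P_hy_{h+1}^{B-j}\big).$$

Subtracting $\widehat V_h$ and telescoping,

$$y_h^B-\widehat V_h=\sum_{j_0<j\le B}(U_{h,j}-U_{h,j-1})P_h\big(y_{h+1}^{B-j}-\widehat V_{h+1}\big)-\big(U_h-U_{h,\max\{B,j_0\}}\big)G_h.$$

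By (5), the operator $U_{h,j}-U_{h,j-1}$ has norm at most $3\cdot2^{-j}$. Mildness converts the supremum-norm error at step $h+1$ into an error in $X$. Hence

$$\|y_h^B-\widehat V_h\|_\infty\le10C_{\mathcal T}2^{-(1-\kappa)B}\Big(3C_{\mathcal T}\sum_{j>j_0}2^{-\kappa j}+\frac12\Big).$$

The bracket is at most one by (3).

For the second moment, condition on the action played. This gives

$$\mathbb E\big(Z_{h,i}^{B'}\big)^2\le C_12^{pi}\big(2+72\cdot2^{(p+\kappa)B'}\big)\le74C_12^{pi}2^{(p+\kappa)B'}.\tag{6}$$

Summing over the pairs $(j,e)$ and using (3),

$$\mathbb E\,Y_h^B(s)^2\le18+16\cdot74\,C_12^{(p+\kappa)B}\sum_{j>j_0}j^22^{-\kappa j}\le36\cdot2^{(p+\kappa)B}.\qquad∎$$

**Lemma 8.** *With probability at least $1-1/K$, every call to Evaluate estimates $\mathbb EV_1(s_1)$ within $2H\epsilon$, for all $\pi\in\Pi$.*

*Proof.* The target of the table entry $\widehat\theta_h(c,b)$ is

$$\theta_h(c,b)=\iint w_{c,b}(a)\,G_h(s,a)\,\lambda_c(da)\,\mu_{h,c}(ds).$$

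The target of the final estimate is $\mathbb E\widehat V_1(s_1)$. Say that a batch of $n_0$ probes *fails* if one of its estimates is more than $\epsilon$ from its target.

Suppose that no batch has failed so far. At every step whose table is complete,

$$\widehat V_h=U_h(\iota r_h+P_h\widehat V_{h+1})+e_h,\qquad e_h=u_h-U_{h,j_0}G_h,\qquad\|e_h\|_\infty\le\epsilon.$$

This is (1) with an additive perturbation. Since $U_hP_h$ is nonexpansive in the supremum norm, $\|\widehat V_h-V_h\|_\infty\le H\epsilon$. Every completed call thus has error at most $(H+1)\epsilon\le2H\epsilon$. In particular, each stored policy reaches its cell with probability at least $H\epsilon$, so restarts are well defined.

Consider the next batch. If it estimates a table at step $h$, the preceding bound gives $\|G_h\|_\infty\le2$. By (5), $|\theta_h(c,b)|\le3$, so clipping cannot increase the error.

By Lemma 7, (4) and (6), the outputs of either kind of batch have bias at most $\epsilon/2$ and variance $O(\epsilon^{-p'})$. Given the past, the probes are independent. A median of means has error at most $\epsilon/2$ with probability $1-\zeta$ after $O(\text{variance}\cdot\epsilon^{-2}\log(1/\zeta))$ samples. There are $O(H^2)$ batches, each with $O(|\Pi|)$ estimates, so a union bound completes the proof. ∎

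### A.4 Proof of Theorem 4

Each recursive call reduces the budget, so a probe makes at most $B_0+1$ restarts. Until a batch fails, a restart takes at most $1/(H\epsilon)$ episodes in expectation. The expected number of episodes before exploration ends or a batch fails is therefore

$$O\Big(H^2n_0\frac{B_0}{H\epsilon}\Big)=\widetilde O\big(H^2\epsilon^{-(p+p'+5)}\big).$$

Failures add at most one to the expected regret.

Suppose that no batch fails. For a cell that is not live, every $\pi\in\Pi$ reaches it through live cells with probability at most $5H\epsilon$. Thus $\pi$ ever leaves the live cells with probability at most $5H^2|\mathcal C_{j_0}|\epsilon$. Its expected reward from that point on is at most one.

The last call to Evaluate consequently estimates every $J(\pi)$ within $O(H^2\epsilon)$. By Lemma 3, the selected policy is $O(H^2\epsilon)$-optimal. The expected regret is

$$\widetilde O\big(H^2\epsilon^{-(p+p'+5)}+H^2\epsilon K\big)=\widetilde O\big(H^2K^{1-1/(p+p'+6)}\big).$$

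The strict inequality $p+p'+6<\bar p+2$ absorbs the logarithms. ∎

## Appendix B. Lower bound

### B.1 Proof of Lemma 6

Let $N=160m^2n$. Independently, draw standard Gaussian vectors $\xi_1,\dots,\xi_M$ and uniform unit vectors $e_1,\dots,e_A$ in $\mathbb R^N$. Define

$$G_{x\ell}=\langle\xi_x,e_\ell\rangle,\qquad\rho_\ell(x)=\frac{G_{x\ell}^{2n}}{\sum_{x'}G_{x'\ell}^{2n}},\qquad E_\ell=\{x:G_{x\ell}^2\ge1.9n\}.$$

We show that (a)–(c) hold with probability tending to one as $n\to\infty$.

**(a)** Each $\rho_\ell(x)$ is a homogeneous polynomial of degree $2n$ evaluated at $\xi_x$. The dimension of the span is therefore at most

$$\binom{N+2n}{2n}\le\big(e(80m^2+1)\big)^{2n}\le(16m)^{4n}.$$

**(b)** For fixed $\ell$, the $G_{x\ell}$ are independent copies of a standard normal $G$. We have

$$\mu:=\mathbb EG^{2n}=(2n-1)!!\ge(2n/e)^n,\qquad\mathbb EG^{4n}\le(2n)^{2n}\le e^{2n}\mu^2.$$

Since $u^ne^{-u/2}$ increases on $[0,2n]$,

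$$\mathbb E\big[G^{2n};\,G^2<1.9n\big]\le2\sqrt n\,(1.9n)^ne^{-0.95n}\le2\sqrt n\,(0.95e^{0.05})^n\mu=o(\mu).$$

Consider the averages over $x$ of $G_{x\ell}^{2n}$ and of $G_{x\ell}^{2n}\mathbf 1\{x\notin E_\ell\}$. By Chebyshev's inequality, both are within $\mu/8$ of their means for every $\ell$, except with probability $128Ae^{2n}/M\to0$. This gives $\rho_\ell(E_\ell)\ge1/2$.

Also, $\max_{x,\ell}G_{x\ell}^2\le4\ln(AM)\le17mn$, except with probability $2/(AM)$. As $24m<2^m$, for large $n$ we obtain

$$\rho_\ell(x)\le\frac{8\,(17mn)^n}{7M(2n/e)^n}\le\frac{8\,(24m)^n}{7M}\le\frac AM=A^{-4}.$$

**(c)** Let $v$ be a signed sum of $m$ distinct vectors $\xi_x$. Then $\|v\|^2/m$ has the $\chi^2_N$ distribution, and Chernoff's bound gives

$$\mathbb P\big(\|v\|^2>\tfrac43mN\big)\le\exp\Big(-\frac N2\Big(\frac13-\ln\frac43\Big)\Big)\le e^{-3.6m^2n}.$$

There are at most $(2M)^m\le2^me^{3.47m^2n}$ such sums. We may therefore condition on the $\xi_x$ and assume that every sum has $\|v\|^2\le\frac43mN$.

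If $m$ given points lie in $E_\ell$, one of their signed sums satisfies $\langle v,e_\ell\rangle\ge m\sqrt{1.9n}$. We use the spherical cap bound $\mathbb P(\langle v,e_\ell\rangle\ge u)\le\exp(-Nu^2/(2\|v\|^2))$ for $u\ge0$ (Ball, 1997, Lemma 2.2). It bounds the probability of this event by $2^me^{-0.7125mn}$. These events are independent over $\ell$. With $t=200m$, the probability that (c) fails is at most

$$M^m\big(A\,2^me^{-0.7125mn}\big)^t\le2^{mt}e^{(3.47-3.8)m^2n}\to0.\qquad∎$$

### B.2 The function space

For every $n$ large enough for Lemma 6, take the objects of that lemma and put

$$\alpha=D^{-1/p}=A^{-\delta/p},\qquad\beta=A^{-1/p}.$$

We suppress the index $n$ when it is clear.

Identify $[M]$ with the field of $M=2^{5mn}$ elements. Let $\sigma(x)=(-1)^{\operatorname{Tr}f(x)}$, where $f$ is a uniformly random polynomial of degree less than $A$. Its values at any $A$ distinct points are independent fair signs. The set $\Sigma$ of possible patterns $\sigma$ has at most $M^A$ elements.

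Let $\mathcal K_n$ consist of the arrays $g:\{0,\dots,M\}\times[A]\to\mathbb R$ that satisfy two conditions:

- The row $x=0$ is $g(0,\ell)=\alpha\sum_x\rho_\ell(x)v(x)$ for some $v:[M]\to[-1,1]$.
- The block $x\ge1$ lies in the symmetric convex hull of the *atoms*
$$g_{\ell^\star,\sigma}(x,\ell)=\beta\,\mathbf 1\{\ell=\ell^\star\}\,\mathbf 1\{x\in E_{\ell^\star}\}\,\sigma(x),\qquad\ell^\star\in[A],\ \sigma\in\Sigma.$$

The set $\mathcal K_n$ is the unit ball of a norm $\|\cdot\|_n$ on its span.

Divide the state interval $[2^{-n},2^{1-n}]$ into $M+1$ equal parts, and the action interval $[0,1]$ into $A$ equal parts. On these parts, place symmetric tent functions $\varphi_x$ and $\psi_\ell$ of height one, with peaks $s_x$ and $a_\ell$. Extend each array by

$$\widetilde g(s,a)=\sum_{x,\ell}g(x,\ell)\,\varphi_x(s)\,\psi_\ell(a).$$

All tents vanish at the *null* state $s_\varnothing=-1$ and the *null* action $-1$. Let $X$ be the Banach space of functions $c+\sum_n\widetilde g_n$ with finite norm

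$$\Big\|c+\sum_n\widetilde g_n\Big\|_X=|c|+\sup_n\|g_n\|_n.$$

This space is admissible. Different levels have disjoint supports, which gives the supremum-norm condition. For $g\in\mathcal K_n$, the function $\widetilde g$ is bounded by $2^{-n/p}$ and is $2^{7mn}$-Lipschitz. With $\nu_0=1/(8mp)$, its Hölder constant is thus at most $2\cdot2^{-n(1-\nu_0)/p}2^{7mn\nu_0}\le2$. At most two levels contribute to any difference of two values, so $L=4$ suffices.

### B.3 Contextual bandits are easy

We use a standard exponential-weights bound (Auer et al., 2002; Bubeck et al., 2012), and include the proof to cover noisy rewards.

**Lemma 9.** *In each of at most $K$ rounds, each of $\mathsf N$ experts recommends an action with a known feature vector in $\mathbb R^k$. Rewards lie in $[0,1]$, with means linear in the features. The recommendations, features and linear functions may vary with the round, but are fixed in advance. Then some algorithm has expected regret at most $2\sqrt{2kK\ln\mathsf N}$ against every expert.*

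*Proof.* Let $\gamma=\sqrt{\ln\mathsf N/(2kK)}$. The claim is trivial unless $0<\gamma k<1$. In each round, let $y_e$ be the feature of expert $e$. By the Kiefer–Wolfowitz theorem, some distribution $\lambda$ on the experts has a second-moment matrix $\Lambda_0$ with $y_e^\top\Lambda_0^+y_e\le k$ for all $e$.

Draw an expert from $(1-\gamma k)q+\gamma k\lambda$, where $q$ is the exponential-weights distribution with rate $\gamma$. Let $\Lambda$ be the second-moment matrix of this mixture. After playing feature $y$ and observing $R$, update $q$ with the estimates $\widehat R_e=y_e^\top\Lambda^+yR$.

These estimates are unbiased, and satisfy $|\gamma\widehat R_e|\le1$ and $(1-\gamma k)\,\mathbb E\sum_eq_e\widehat R_e^2\le k$. Exponential weights bound the regret of $q$ on the estimates by $\ln\mathsf N/\gamma+\gamma\sum_{\text{rounds}}\sum_eq_e\widehat R_e^2$. Multiply by $1-\gamma k$, take expectations, and add $\gamma kK$ for exploration. The result is at most $\ln\mathsf N/\gamma+2\gamma kK$. ∎

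With basis vectors as features, Lemma 9 applies to any problem with at most $k$ available actions per round.

*Proof of Theorem 5, part 1.* Fix the context sequence and put $\epsilon=K^{-1/(p+2)}$, so that $\sqrt{\epsilon^{-p}K}=\epsilon K$. We may assume $\epsilon K\ge4m$. We must obtain regret $\widetilde O(\epsilon K)$.

The mean reward is $c+C_{\mathcal T}\sum_n\widetilde g_n$, with $g_n\in\mathcal K_n$. Give a context the *label* $(n,x)$ if the corresponding tent is positive there. Contexts without a label cause no regret. At a labelled context, the null action or one of the peaks $a_\ell$ is optimal, and this optimal action can be chosen to depend only on the label. We play only these actions and treat each level separately.

*Label $x=0$.* If $\alpha\le\epsilon$, play the null action, losing $O(\epsilon)$ per round. Otherwise the reward of $a_\ell$ is linear in $(1,\varphi_0(s)\rho_\ell)$, with the null action corresponding to $(1,0)$. By Lemma 6(a), these features have dimension at most $D+1$. Use the $A+1$ actions as experts. Since $D=\alpha^{-p}\le\epsilon^{-p}$, Lemma 9 gives regret $\widetilde O(\epsilon K)$.

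*Labels $x\ge1$.* If $\beta\le\epsilon$, again play the null action. Otherwise set

$$\eta=\epsilon/\beta\in[\epsilon,1),\qquad\tau=\lfloor\eta K/(2m)\rfloor,$$

and note that $A=\eta^p\epsilon^{-p}$. Call the first $\tau$ occurrences of each label *early*, and the others *late*.

At most $K/\tau\le4m/\eta$ labels have late rounds. Run a separate $(A+1)$-armed bandit on the late rounds of each such label. Their total regret is $\widetilde O(\eta^{-1}\sqrt{AK})=\widetilde O(\epsilon K)$.

For early rounds, keep a list of actions that initially contains only the null action. Add $a_\ell$ as soon as at least $\eta K$ early rounds have had labels in $E_\ell$.

To bound the size of the list, count ordered $m$-tuples of early rounds with distinct labels. For each listed $a_\ell$, at least $(\eta K-m\tau)^m\ge(\eta K/2)^m$ tuples have all their labels in $E_\ell$. There are at most $K^m$ tuples. By Lemma 6(c), each is counted fewer than $200m$ times. The list therefore has at most $1+200m(2/\eta)^m$ elements.

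Restricting to the list costs little. By the definition of $\mathcal K_n$, there are $c_\ell\ge0$ with $\sum_\ell c_\ell\le1$ and $|g_n(x,\ell)|\le\beta c_\ell\mathbf 1\{x\in E_\ell\}$. The total loss from unlisted actions is thus at most

$$C_{\mathcal T}\beta\sum_\ell c_\ell\lceil\eta K\rceil=O(\epsilon K).$$

It remains to compete with the best listed action. The block $x\ge1$ of $g_n$ is the mean of a random signed atom. By Hoeffding's inequality, some average of $\lceil2\eta^{-2}\ln(4MA)\rceil$ signed atoms approximates all its entries within $\eta\beta=\epsilon$; this is Maurey's sampling argument. There are at most $2AM^A$ signed atoms, so the logarithm of the number of such averages is $\widetilde O(\eta^{-2}A)$.

Make each average an expert that recommends its best listed action, valuing the null action at zero. One expert loses only $O(\epsilon)$ per round against the best listed action. By Lemma 9, the regret against this expert is

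$$\widetilde O\big(\sqrt{\eta^{-m-2}AK}\big)=\widetilde O\big(\sqrt{\eta^{p-m-2}\epsilon^{-p}K}\big)=\widetilde O(\epsilon K),$$

because $p\ge m+2$. Only $O(\log K)$ levels have $\alpha>\epsilon$ or $\beta>\epsilon$. Summing over them completes the proof. ∎

### B.4 Two steps are hard

*Proof of Theorem 5, part 2.* Take the smallest level with $A^2\ge32K$. Then $A^2=O(K)$. The initial state is the peak $s_0$ of this level, and the first transition is

$$P_1(\cdot|s,a)=\boldsymbol\delta_{s_\varnothing}+\frac\alpha2\,\varphi_0(s)\sum_\ell\psi_\ell(a)\sum_x\rho_\ell(x)\big(\boldsymbol\delta_{s_x}-\boldsymbol\delta_{s_\varnothing}\big),$$

where $\boldsymbol\delta_s$ is a point mass. All later transitions lead to $s_\varnothing$. Rewards vanish except at step two, where they are Bernoulli with mean $(1+\widetilde g_{\ell^\star,\sigma})/2$. Here the atom is extended by zero on row $0$.

The function $P_1v$ is the constant $v(s_\varnothing)$ plus the extension of the row generated by $x\mapsto(v(s_x)-v(s_\varnothing))/2$. Hence $\|P_1v\|_X\le2\|v\|_\infty$. Also $\|r_2\|_X\le1$. Every such MDP is therefore $X$-Mild and normalized, and they all have the same transitions.

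Draw $\ell^\star$ uniformly and, independently, draw $\sigma$ as in B.2. An informed policy plays $a_{\ell^\star}$ at the first step. At the second step, it plays $a_{\ell^\star}$ where the atom is positive and the null action elsewhere. By Lemma 6(b),

$$\mathbb EJ^\star\ge\frac12+\frac\alpha2\cdot\frac12\cdot\frac12\cdot\frac\beta2=\frac12+\frac{\alpha\beta}{16}.\tag{7}$$

Now fix any learner. Say that an episode *tests* $\ell$ if its second state is some $s_x$ and its second action $a$ has $\psi_\ell(a)>0$. Each episode tests at most one index. Let $\mathbb P$ be the joint law of $\ell^\star$, the seed and the history. Let $\mathbb P_0$ be the same law when all step-two rewards are fair coins.

Call an outcome *good* if no step-two state $s_x$ occurs twice and at most $A$ episodes test $\ell^\star$. The likelihood ratio is

$$\frac{d\mathbb P}{d\mathbb P_0}=\mathbb E_\sigma\prod_{k\text{ tests }\ell^\star}\Big(1+(2R_k-1)\,\beta\,\psi_{\ell^\star}(a^k)\,\mathbf 1\{x_k\in E_{\ell^\star}\}\,\sigma(x_k)\Big),$$

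where $s_{x_k},a^k,R_k$ are the step-two observations of episode $k$. On good outcomes this ratio equals one, by $A$-wise independence.

Under $\mathbb P_0$, the index $\ell^\star$ is independent of the history, so it is tested at most $K/A$ times in expectation. Markov's inequality and Lemma 6(b) give

$$\operatorname{TV}(\mathbb P,\mathbb P_0)\le\mathbb P_0(\text{not good})\le\frac K{A^2}+\frac{K^2}{A^4}\le\frac1{16}.$$

Let $t_k(\ell)$ be the probability that episode $k$ tests $\ell$, given the seed and the earlier history. Since the transitions are common, this is the same function under both laws. It satisfies $\sum_\ell t_k(\ell)\le\alpha/2$. Consequently,

$$\mathbb E\,t_k(\ell^\star)\le\frac\alpha2\Big(\frac1A+\frac1{16}\Big)\le\frac\alpha{16}.$$

The expected reward of episode $k$ is thus at most $\frac12+\frac\beta2\cdot\frac\alpha{16}$. Comparing with (7), some instance has expected regret at least

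$$\frac{\alpha\beta K}{32}=\frac{K\,A^{-(1+\delta)/p}}{32}=\Omega\big(K^{1-(1+\delta)/(2p)}\big).$$

By Definition 2, $p_H(X)+2\ge2p/(1+\delta)$. Since $\delta=O(\log p/p)$, this gives $p_H(X)\ge2p-O(\log p)$. Finally, $\delta$ decreases with $m$ and is below $0.88$ for $m\ge43$. Hence $2p/(1+\delta)-2>p$ for every $p\ge45$. ∎
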